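\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{propagain}{Proposition 1}
\newtheorem*{thmagain}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}

\title{Convergence of Offline Decentralized Q-Learning by Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline decentralized multi-agent reinforcement learning, an agent can compensate for the poor behavior of its teammates by giving more weight to valuable next states. However, the transition probabilities then depend on the Q-function, and the usual contraction argument no longer applies. Jiang and Lu showed that their reweighted Bellman operator is a contraction if the rewards lie in a positive interval $[r_{\min},r_{\max}]$ and $\gamma<r_{\min}/(2r_{\max}-r_{\min})$. In this paper, we give a simpler proof, whose only computation is the expansion of one squared Euclidean norm. It uses neither derivatives nor case distinctions, and it needs only $\gamma<r_{\min}/r_{\max}$. Changing one line relaxes this to $\gamma<4r_{\min}r_{\max}/(r_{\min}+r_{\max})^2$, a threshold for contraction that is asymptotically optimal as $r_{\max}/r_{\min}$ grows.
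\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) trains a policy on previously recorded experience \cite{fujimoto}. In a decentralized multi-agent task, the record of each agent omits the actions of its teammates. The recorded transitions therefore reflect how the teammates used to behave, which may be much worse than how they will behave after training. Jiang and Lu \cite{jianglu} respond with two reweightings, \emph{value deviation} and \emph{transition normalization}. Their main theorem states that the resulting Bellman operator is a contraction, with iterates converging to a unique fixed point, provided that
\begin{equation}\label{eq:old}
0<r_{\min}\le r\le r_{\max}
\qquad\text{and}\qquad
\gamma<\frac{r_{\min}}{2r_{\max}-r_{\min}}.
\end{equation}

The difficulty is that changing the Q-function changes both the values being averaged and their weights. The proof in \cite{jianglu} separates the change in a numerator from the change in a denominator and recombines them in a seven-step calculation. This leaves a coefficient of unknown sign, which is then bounded in two cases. It is the only earlier proof that we know of.

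In this paper, we avoid that calculation by estimating each backup in the \emph{Euclidean} norm, although the theorem concerns the maximum norm. Over a common denominator, the difference of two backups is the mean of a single vector, and the length of this vector is known exactly from the classical distance formula for \emph{inversion} in a sphere. We verify the formula in one line, so the proof relies only on the Cauchy--Schwarz inequality and Banach's fixed point theorem. It gives the full theorem of \cite{jianglu}, under a weaker condition on $\gamma$.

\section{Preliminaries}

We fix one agent and drop its index. It has a finite state space $\mathcal S$, a finite action space $\mathcal A$, a discount factor $\gamma\in[0,1)$, and a reward $r=R(s)\in[r_{\min},r_{\max}]$ with $r_{\min}>0$.\footnote{The proof is unchanged if the reward also depends on the action, or if each state has its own nonempty set of available actions. It also covers infinite spaces with finite sets $\mathcal N(s,a)$ and bounded $Q$, with $\max$ and $\min$ read as $\sup$ and $\inf$.} We write $\kappa=r_{\max}/r_{\min}$. The dataset $\mathcal B$ determines the \textbf{offline transition probability} $P_{\mathcal B}(\cdot\,|\,s,a)$, whose support we denote by $\mathcal N(s,a)$.

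For a positive function $Q$ on $\mathcal S\times\mathcal A$, let $V(s)=\max_a Q(s,a)$. The \textbf{modified transition probability} of \cite{jianglu} is, for $s'\in\mathcal N(s,a)$,
\[
\hat P_{\mathcal B}(s'|s,a)=P_{\mathcal B}(s'|s,a)\cdot
\underbrace{\frac{1}{P_{\mathcal B}(s'|s,a)}}_{\text{transition normalization}}\cdot
\underbrace{\Bigl(1+\frac{V(s')-\bar V}{|\bar V|}\Bigr)}_{\text{value deviation}}\cdot\frac1z,
\]
where $\bar V$ is the expected value of the next state and $z$ makes the total mass one. The Bellman operator is
\[
\T Q(s,a)=r+\gamma\sum_{s'\in\mathcal N(s,a)}\hat P_{\mathcal B}(s'|s,a)\,V(s').
\]
Since $\bar V>0$, the value deviation equals $V(s')/\bar V$. Hence $\hat P_{\mathcal B}(s'|s,a)$ is proportional to $V(s')$, as already noted in \cite{jianglu}. Writing $\E$ for the uniform average over $\mathcal N(s,a)$, we obtain
\begin{equation}\label{eq:T}
\T Q(s,a)=r+\gamma\,C(V),\qquad\text{where}\quad C(V)=\frac{\E[V^2]}{\E V}.
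\end{equation}
The weighted average $C$ is called the \emph{contraharmonic mean}.

Let $\Q_\eta$ be the set of Q-functions with values in $[\eta r_{\min},\eta r_{\max}]$. Jiang and Lu work on $\Q_\eta$ with $\eta=1+\gamma+\dots+\gamma^T$ for a horizon $T$, and start from the constant $\eta r_{\min}$. We cover all horizons at once, including $T=\infty$, by working on the closed set
\[
\Q=\bigcup_{\eta\ge1}\Q_\eta=\{Q:\ \min Q\ge r_{\min},\ \max Q\le\kappa\min Q\}.
\]
Section~\ref{sec:examples} shows that some restriction of the domain is necessary for contraction.

\begin{table}[ht]
\centering
\caption{Backups with two next states.}\label{tab:toy}
\smallskip
\begin{tabular}{ccc}
\toprule
values $V$ & modified probabilities & $C(V)$\\
\midrule
$(3,3)$ & $(1/2,\,1/2)$ & $3$\\
$(1,5)$ & $(1/6,\,5/6)$ & $13/3\approx4.33$\\
$(2,5)$ & $(2/7,\,5/7)$ & $29/7\approx4.14$\\
\bottomrule
\end{tabular}
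\end{table}

Table~\ref{tab:toy} illustrates the obstacle. Raising the value of one next state from $1$ to $2$ \emph{lowers} the backup, because weight moves to the worse state. Thus $\T$ need not be monotone, and Blackwell's conditions for contraction \cite{blackwell} can fail.

\section{Contraction by Inversion}

We first estimate a single backup, then deduce convergence, and finally sharpen the constant.

\subsection{Inversion}

Let $\|u\|=(\E[u^2])^{1/2}$, so that $C(u)=\|u\|^2/\E u$. The idea of the proof is that
\[
\frac1{C(u)}=\E\Bigl[\frac{u}{\|u\|^2}\Bigr]
\]
is a \emph{linear} function of $u/\|u\|^2$, the image of $u$ under inversion in the unit sphere. Inversion divides the distance between $u$ and $v$ by exactly $\|u\|\,\|v\|$. Clearing denominators leads to the following estimate.

\begin{proposition}\label{prop}
Any two positive functions $u,v$ on a finite probability space satisfy
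\[
|C(u)-C(v)|\le\frac{\|u\|}{\E u}\cdot\frac{\|v\|}{\E v}\cdot\|u-v\|.
\]
\end{proposition}

Appendix~\ref{app} gives the direct verification, which requires no geometry.

\subsection{Convergence}

For values coming from $\Q$, each of the two ratios in Proposition~\ref{prop} is at most $\sqrt\kappa$. This yields the theorem.

\begin{theorem}\label{thm}
Let the rewards lie in $[r_{\min},r_{\max}]$ with $r_{\min}>0$, and let $\gamma<r_{\min}/r_{\max}$. Then $\T$ maps $\Q$ into itself and is a contraction in the maximum norm, with factor $\gamma\kappa$. It has exactly one fixed point $Q^*$ in $\Q$, and $\T^kQ\to Q^*$ for every $Q\in\Q$.
\end{theorem}

See Appendix~\ref{app} for the proof. Since $2r_{\max}-r_{\min}\ge r_{\max}$, condition \eqref{eq:old} implies our hypothesis, so Theorem~\ref{thm} contains Theorem~1 of \cite{jianglu}. Both concern the exact operator, without clipping or function approximation.

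The initialization is in fact irrelevant. Every positive $Q$ satisfies
\[
r_{\min}+\gamma\min Q\le\T Q\le r_{\max}+\gamma\max Q .
\]
Choose $0<r'_{\min}<r_{\min}$ and $r'_{\max}>r_{\max}$ with $\gamma<r'_{\min}/r'_{\max}$. By the displayed bounds, the iterates eventually take values in $[r'_{\min}/(1-\gamma),\,r'_{\max}/(1-\gamma)]$. Theorem~\ref{thm} then applies with the wider reward interval, on a domain containing $Q^*$. So $Q^*$ attracts every positive Q-function and is the only positive fixed point.

\subsection{A Sharper Threshold}\label{sec:sharp}

The constant in Theorem~\ref{thm} comes solely from the bound $\|u\|^2\le\kappa(\E u)^2$, which is line \eqref{eq:moment} of the proof. Kantorovich's inequality improves this bound. If $0<m\le u\le M=\kappa m$, then $\E[(M-u)(u-m)]\ge0$, and therefore
\[
2\sqrt{mM}\,\|u\|\le\|u\|^2+mM\le(m+M)\,\E u .
\]
Thus $\|u\|^2\le K(\E u)^2$ with $K=(\kappa+1)^2/(4\kappa)$. Using this in place of \eqref{eq:moment}, the conclusions of Theorem~\ref{thm} hold with factor $\gamma K$ whenever
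\begin{equation}\label{eq:new}
\gamma<\frac{4\,r_{\min}r_{\max}}{(r_{\min}+r_{\max})^2}.
\end{equation}

\section{Related Work}

\subsection{Decentralized and Generalized Q-Learning}

Optimism about teammates appears in distributed Q-learning \cite{lauer} and in later decentralized methods, which are surveyed in \cite{survey}. Reducing convergence to a Lipschitz bound on a single backup is standard, and Littman and Szepesv\'ari \cite{littman} develop this approach for non-expansive backups. However, averages with value-dependent weights can be expansive. The Boltzmann softmax is a known example \cite{asadi}, and $C$ is another (Section~\ref{sec:examples}).

The closest work is \cite{jianglu}, from which we take the operator, formula \eqref{eq:T}, and the sets $\Q_\eta$. As printed, the first inequality of its calculation bounds the difference of two backups by a multiple of $|\sum_{s'}(V^1(s')-V^2(s'))|$. This quantity vanishes for the first two rows of Table~\ref{tab:toy}, whose backups differ. Moving the absolute value inside the sum repairs the step and leaves the result intact. Our proof does not use that calculation.

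\subsection{Means and Inequalities}

The contraharmonic mean belongs to the Lehmer family \cite{bullen}, and it is well known that such means can fail to be monotone \cite{mesiar}. The distance formula for inversion is classical \cite[Chapter~3]{beardon} and underlies a standard proof of Ptolemy's inequality. The derivation of Kantorovich's inequality in Section~\ref{sec:sharp} is also classical; see \cite{diaz}. \emph{Our contribution is the observation that inversion controls the reweighted backup, together with the proof and the thresholds that follow from it.}

\section{Examples}\label{sec:examples}

\textbf{Tightness.} Let $n\ge2$ be an integer, $r_{\min}=1$ and $r_{\max}=n$. Take one action and $n+1$ states, each of which can follow every state. For $\eta\ge1$ and $0\le t\le1$, put
\[
Q_t=\eta\,(n-t,\,1+t,\,\dots,\,1+t)\in\Q_\eta .
\]
Then $\|Q_t-Q_0\|_\infty=\eta t$, while
\[
C(Q_t)=\eta\,\frac{(n+1)(n+t^2)}{2n+(n-1)t},
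\qquad
\frac{d}{dt}C(Q_t)\Big|_{t=0}=-\eta\,\frac{n^2-1}{4n}.
\]
So contraction on $\Q_\eta$ in the maximum norm requires $\gamma<4n/(n^2-1)$. By \eqref{eq:new}, it suffices that $\gamma<4n/(n+1)^2$. The ratio of these thresholds tends to $1$ as $n\to\infty$.

The rewards cancel in $\T Q_t-\T Q_0$. Hence, for any rewards and any $\gamma>0$, the same example with large $n$ shows that $\T$ need not be a contraction on the set of \emph{all} positive Q-functions.

\medskip
\noindent\textbf{Comparison.} Table~\ref{tab:gamma} lists the thresholds. For $\gamma=0.99$, the discount factor used in the experiments of \cite{jianglu}, condition \eqref{eq:old} allows $\kappa<199/198$, whereas \eqref{eq:new} allows $\kappa<11/9$.

\begin{table}[ht]
\centering
\caption{Upper limits on $\gamma$ for contraction, to three decimals.}\label{tab:gamma}
\smallskip
\begin{tabular}{ccccc}
\toprule
$\kappa$ & Jiang and Lu \eqref{eq:old} & Theorem~\ref{thm} & condition \eqref{eq:new} & necessary in the example\\
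\midrule
$1.1$ & $0.833$ & $0.909$ & $0.998$ & --\\
$2$ & $0.333$ & $0.500$ & $0.889$ & --\\
$10$ & $0.053$ & $0.100$ & $0.331$ & $0.404$\\
$100$ & $0.005$ & $0.010$ & $0.039$ & $0.040$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have derived the convergence theorem for value deviation and transition normalization from one Euclidean identity. The argument is shorter than the original and admits larger discount factors. Combined with Kantorovich's inequality, it gives an asymptotically optimal threshold for contraction.

\begin{thebibliography}{99}

\bibitem{asadi} K.~Asadi and M.~L.~Littman. An alternative softmax operator for reinforcement learning. In \emph{ICML}, 2017. arXiv:1612.05628.

\bibitem{beardon} A.~F.~Beardon. \emph{The Geometry of Discrete Groups}. Springer, 1983.

\bibitem{blackwell} D.~Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.}, 36:226--235, 1965.

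\bibitem{bullen} P.~S.~Bullen. \emph{Handbook of Means and Their Inequalities}. Kluwer, 2003.

\bibitem{diaz} J.~B.~Diaz and F.~T.~Metcalf. Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\H{o}, and L.~V.~Kantorovich. \emph{Bull. Amer. Math. Soc.}, 69:415--418, 1963.

\bibitem{fujimoto} S.~Fujimoto, D.~Meger, and D.~Precup. Off-policy deep reinforcement learning without exploration. In \emph{ICML}, 2019.

\bibitem{jianglu} J.~Jiang and Z.~Lu. Offline decentralized multi-agent reinforcement learning. In \emph{ECAI}, 2023. arXiv:2108.01832.

\bibitem{survey} J.~Jiang, K.~Su, and Z.~Lu. Fully decentralized cooperative multi-agent reinforcement learning: A survey. arXiv:2401.04934, 2024.

\bibitem{lauer} M.~Lauer and M.~Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. In \emph{ICML}, 2000.

\bibitem{littman} M.~L.~Littman and C.~Szepesv\'ari. A generalized reinforcement-learning model: Convergence and applications. In \emph{ICML}, pages 310--318, 1996.

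\bibitem{mesiar} R.~Mesiar and J.~\v{S}pirkov\'a. Weighted means and weighting functions. \emph{Kybernetika}, 42(2):151--160, 2006.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{propagain}
Any two positive functions $u,v$ on a finite probability space satisfy
\[
|C(u)-C(v)|\le\frac{\|u\|}{\E u}\cdot\frac{\|v\|}{\E v}\cdot\|u-v\|.
\]
\end{propagain}

\begin{proof}
We have $C(u)-C(v)=\E w/(\E u\,\E v)$, where $w=\|u\|^2v-\|v\|^2u$. By Cauchy--Schwarz and expansion of the square,
\[
(\E w)^2\le\|w\|^2
=\|u\|^2\|v\|^2\bigl(\|u\|^2-2\,\E[uv]+\|v\|^2\bigr)
=\|u\|^2\|v\|^2\|u-v\|^2 .\qedhere
\]
\end{proof}

\begin{thmagain}
Let the rewards lie in $[r_{\min},r_{\max}]$ with $r_{\min}>0$, and let $\gamma<r_{\min}/r_{\max}$. Then $\T$ maps $\Q$ into itself and is a contraction in the maximum norm, with factor $\gamma\kappa$. It has exactly one fixed point $Q^*$ in $\Q$, and $\T^kQ\to Q^*$ for every $Q\in\Q$.
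\end{thmagain}

\begin{proof}
Since $C$ is a weighted average, $\T$ maps $\Q_\eta$ into $\Q_{1+\gamma\eta}$, and hence $\Q$ into itself. Take $Q^1,Q^2\in\Q$ and a pair $(s,a)$, and let $u,v$ be the state values of $Q^1,Q^2$ on $\mathcal N(s,a)$. Then
\begin{equation}\label{eq:moment}
\|u\|^2\le(\max u)\,\E u\le\kappa\,(\E u)^2,
\end{equation}
and likewise for $v$. Maximizing over actions is non-expansive, so $|u-v|\le\|Q^1-Q^2\|_\infty$ pointwise. Now \eqref{eq:T} and Proposition~\ref{prop} give
\[
|\T Q^1(s,a)-\T Q^2(s,a)|=\gamma\,|C(u)-C(v)|\le\gamma\kappa\,\|Q^1-Q^2\|_\infty .
\]
As $\gamma\kappa<1$ and $\Q$ is nonempty and closed, Banach's fixed point theorem completes the proof.
\end{proof}

\end{document}
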